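\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\def\E{\mathbb E}\def\prob{\mathbb P}\def\R{\mathbb R}
\def\cK{\mathcal K}\def\cG{\mathcal G}\def\cP{\mathcal P}
\def\cO{\mathcal O}\def\cA{\mathcal A}\def\sT{\mathsf T}
\def\ec{\varepsilon_{\rm caus}}\def\ef{\varepsilon_{\rm fore}}
\def\dv{\operatorname{div}}\def\Dv{\operatorname{Div}}

\begin{document}
\title{Distributed Storage on a Line:\\ Sharp Outage Exponents With and Without Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batteries and transmission lines both absorb the fluctuations of renewable generation. We study their joint use in the model of Kanoria, Montanari, Tse and Zhang, on a long line network with i.i.d.\ Gaussian net generation of mean $\mu\ge0$ and variance $\sigma^2$. The line capacity $C$ and the battery size $S$ are at least $\sigma$, and $\Lambda=CS/\sigma^2\to\infty$. For $\mu=0$ we show that the optimal cost is $\sigma\exp\{-(\theta_*+o(1))\Lambda^{2/3}\}$, with the same constant $\theta_*$ for causal control as for control with perfect foresight. The constant is expressed through the extinction time of a square under the affine curve shortening flow. It also locates a sharp threshold: once $\Lambda^{-2/3}\log(\sigma/\mu)$ stays below $\theta_*$ by a fixed margin, the cost is exponentially small in $\Lambda$. If $\log_+(\sigma/\mu)=o(\Lambda^{2/3})$ and $\mu=o(\min(C,S))$, the cost is $\sigma\exp\{-(4+o(1))\Lambda\}$, again with or without foresight.
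\end{abstract}

\section{Introduction}

A grid fed by random sources can cover a local deficit from a battery or from its neighbors. The operator has to choose between the two before seeing future production. Two questions follow: how reliable can the grid be made with given capacities, and how much is lost by not knowing the future?

Kanoria, Montanari, Tse and Zhang \cite{KMTZ} introduced a model for this problem. Their central result concerns a line network with both resources \cite[Theorem 5]{KMTZ}. With $\Lambda=CS/\sigma^2$, their linear-quadratic (LQ) controller has cost at most $\exp\{-(1+o(1))\sqrt{\pi\Lambda/2}\}$ when the overprovisioning $\mu$ is negligible, and at most $\exp\{-(1+o(1))\pi\Lambda/(2\log(C/\mu))\}$ for larger $\mu$. They showed that the order $\sqrt\Lambda$ would be optimal if a conjecture on Gaussian sums were true.

That conjecture asks for sets in an $l\times l$ box whose Gaussian weight is of order $\log l$ times their perimeter. The correct order is $(\log l)^{3/4}$, as shown by Ding and Wirth \cite[Theorem 1.6]{DW}, who trace it to Leighton and Shor \cite{LS} and to Talagrand. This suggests the exponent $\Lambda^{2/3}$ when the future is known. Sharp constants for static problems of this kind are recent. Otto, Palmieri and Wagner \cite{OPW} obtained one for curves in a Brownian potential, and Cheng, Otto and Palmieri \cite{COP} deduced one for the ratio of white noise to Euclidean perimeter. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} treated flows of least $L^q$ norm, $q<\infty$. All these works optimize with the entire noise in view, so they do not supply a controller. Kanoria \cite{Kan} compares online and clairvoyant performance in the related problem of dynamic matching on a line.

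We determine the leading constant for causal control, for i.i.d.\ Gaussian net generation and $C,S\ge\sigma$. The paper contains:
\begin{itemize}
\item a nonlinear causal scheme with cost $\sigma\exp\{-(\theta_*+o(1))\Lambda^{2/3}\}$ at $\mu=0$;
\item a lower bound with the same constant that holds even under perfect foresight;
\item a threshold at $\log(\sigma/\mu)\sim\theta_*\Lambda^{2/3}$, where the exponent jumps from order $\Lambda^{2/3}$ to order $\Lambda$;
\item the exact exponent $4\Lambda$ when $\log_+(\sigma/\mu)=o(\Lambda^{2/3})$ and $\mu=o(\min(C,S))$.
\end{itemize}

Several ideas are borrowed. The scale-by-scale recursion in our lower bound extends the one in \cite{COP} from discs to convex bodies. Divergence-free corrections steered by coarser scales appear in \cite{AGGT}. That a one-sided constraint can be met online is familiar from up-right matching \cite{Shor}. Our velocity estimate is of the type proved in \cite{KKS}. Rare inputs are handled by online concentration of measure \cite{EMM}, which we derive by Maurey's argument \cite{Mau}.

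Sections \ref{sec:model} and \ref{sec:overview} suffice for the statements. The other sections contain the design and the proofs.

\section{Model and Problem Formulation}\label{sec:model}

There are nodes $1,\dots,N$ on a line and time slots $0,\dots,T-1$. The net generations $Z_i(t)$ are i.i.d.\ $\mathsf N(\mu,\sigma^2)$ with $\mu\ge0$. The battery at node $i$ holds $B_i(t)\in[0,S]$, with $B_i(0)=0$. The flow from $i$ to $i+1$ is $F_i(t)$, with $F_0=F_N=0$. A line has no cycles, so every such flow satisfies the DC power flow equations. Write
\[
\Dv(F,B)_i(t)=F_i(t)-F_{i-1}(t)+B_i(t+1)-B_i(t),\qquad W=Z-\Dv(F,B).
\]
Positive $W$ is dumped, and negative $W$ is bought from a fast generator. As in \cite{KMTZ}, we charge for fast generation and for overloads:
\[
\varepsilon=\frac1{NT}\sum_{i,t}\E\big\{(W_i(t))_-+(|F_i(t)|-C)_+\big\}.
\]
A scheme is \emph{causal} if $F(t)$ and $B(t+1)$ depend only on $Z(0),\dots,Z(t)$ and on independent randomness. By convexity, that randomness can be averaged out. Define
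\[
\ec=\limsup_{N,T\to\infty}\ \inf_{\text{causal schemes}}\varepsilon,\qquad
\ef=\liminf_{N,T\to\infty}\ \inf_{\text{all schemes}}\varepsilon .
\]
Thus $\ef\le\ec$. We always assume $C,S\ge\sigma$, and in proofs we set $\sigma=1$. The answer involves two constants, which come from the following known results.

\medskip\noindent\textbf{Curves in a Brownian potential.} Let $q$ be a power of two and let $\Gamma_j$ be independent two-sided Brownian motions. Put
\[
\Xi_q=\max_{h:\,h_0=h_q=0}\Big\{\sum_{j=1}^{q-1}\Gamma_j(h_j)-\frac12\sum_{j=1}^q(h_j-h_{j-1})^2\Big\},
\]
with maximizer $h^*$. By \cite[Theorems 1 and 2]{OPW}, there is $\alpha\in(0,\infty)$ with
\begin{equation}\label{eq:opw}
\frac{\Xi_q}{q\log q}\to\alpha\ \text{ in }L^2,\qquad
\E\sum_j|h^*_j-h^*_{j-1}|^{5/2}=O\big(q(\log q)^{5/4}\big).
\end{equation}
Suppose the Brownian motions have variance $n^{-3/2}\tau$ per unit length and $\frac12$ is replaced by $\frac1{2\kappa\tau}$. By Brownian scaling, the maximum and the maximizer then have the law of
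\begin{equation}\label{eq:scaling}
n^{-1}\kappa^{1/3}\tau\,\Xi_q\qquad\text{and}\qquad n^{-1/2}\kappa^{2/3}\tau\,h^*.
\end{equation}

\noindent\textbf{The affine curve shortening flow.} Call a planar convex body $\cK$ \emph{regular} if its support function $H(\omega)$ is smooth and its radius of curvature $\rho=H+H''$ is positive. The equation $\partial_sH_s=-\rho_s^{-1/3}$ then has a smooth solution consisting of regular bodies $\cK_s$, which shrink to a point at a finite time $\sT(\cK)$ \cite{ST,And}. The time $\sT$ is monotone under inclusion by the maximum principle, and $\sT(\lambda\cK)=\lambda^{4/3}\sT(\cK)$. Hence it extends continuously to all convex bodies. We set
\begin{equation}\label{eq:theta}
\theta_*=\frac{2^{2/3}\,\sT([0,1]^2)}{\alpha}.
\end{equation}
Comparison with discs gives $0.29<\sT([0,1]^2)<0.48$.

\section{Multiscale Design}\label{sec:design}

Fix $\vartheta>0$ and put $n=\vartheta\Lambda^{2/3}$. The scheme will average over about $e^n$ nodes. All statements are for large $n$. The letter $K$ denotes constants that may depend on fixed parameters, but not on $n,C,S$.

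\subsection{The Surrogate Problem}

Represent each node and slot by a \emph{cell} in the $(x,t)$ plane, of width $w=\sqrt{S/2C}$ and duration $1/w$. Note that $1/n\le w\le n$. Realize $Z-\mu$ as the cell integrals of a white noise $\xi$ on $\R^2$. For a field $J=(f,b)$ write $\dv J=\partial_xf+\partial_tb$. The field $\nabla^\perp u=(\partial_tu,-\partial_xu)$ has divergence zero.

Let $J$ be bounded, with bounded divergence. Its fluxes through the vertical and horizontal sides of cells, multiplied by $n^{3/4}$, define $F$ and $B-S/2$. Then $\Dv(F,B)$ is $n^{3/4}$ times the cell integral of $\dv J$. Both capacities are respected if $J$ takes values in the centered square $\square$ of side $n^{-3/4}\sqrt{2\Lambda}$, for which
\begin{equation}\label{eq:square}
\sT(\square)=\alpha\theta_*/\vartheta .
\end{equation}
So we look for a field with prescribed divergence and values in a given convex set. It must be causal, meaning that its values before any time depend only on the data before that time.

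The data are a smoothed and truncated version of the noise. Let $X=2^{\lceil n/\log2\rceil}$ and consider a \emph{box} of $X$ nodes and $X^2$ slots, with a corner at the origin. Choose $A\in[n^{0.6},2n^{0.6})$ so that $w^2/A$ is an integer power of two. For $k>k_0=\lceil\log^2n\rceil$ put $\ell_k=2^kw$ and $\tau_k=\ell_k/A$. A \emph{tile} of scale $k$ is the product of a dyadic interval $I$ of length $\ell_k$ and a \emph{period} $[j\tau_k,(j+1)\tau_k)$. It is a union of cells. With $\psi_I$ the $L^2$-normalized Haar function, its coefficients are
\[
g=\tau_k^{-1/2}\,\xi(\psi_I\otimes\mathbf 1_{\rm period}),\qquad g'=g\,\mathbf 1\{|g|\le\log n\}.
\]
The $g$'s are independent standard Gaussians. For each tile in the box, set
\[
V_k(x,t)=n^{-3/4}\tau_k^{-1/2}g'\int_{-\infty}^x\psi_I\qquad\text{for $x\in I$ and $t$ in the \emph{next} period},
\]
and let $V_k=0$ elsewhere. This is the flow obtained by storing an imbalance for one period and then transmitting it.

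A \emph{block} is a sum $V$ of the $V_k$ over $m$ consecutive scales, where $\log^2n\le m\le2\log^3n$ and all the scales are $O(n)$. Write $\ell_\pm,\tau_\pm$ for its extreme lengths and periods. Then $\ell_-$ exceeds every power of $n$, and
\begin{equation}\label{eq:V}
|V|\le M:=n^{-0.44},\qquad|\partial_xV|\le1/\ell_- .
\end{equation}
Put $\delta=\alpha m(\log2)/n$, so that $n\delta\to\infty$. We show that a block uses up about $\delta$ units of time of the affine flow.

\subsection{One Block}

A Hamilton--Jacobi equation keeps the field on one side of a parabola, and can be solved forward in time. The next lemma shows that it does so with the constant $\alpha$, while keeping a crude bound on the other side.

\begin{lemma}\label{lem:block}
Fix $\eta,\kappa_0>0$. Let $\varsigma=\pm1$, $|v|\le n$ and $\kappa_0\le\kappa\le n^2$, and suppose that $E:=(1+\eta)\delta\kappa^{1/3}\le M$. There is a causal function $u$ of the block $V$ such that, with probability at least $1-e^{-n^2}$, $u$ is Lipschitz, $|u|\le n^{12}\ell_+$, and $(f,b)=(V,0)+\nabla^\perp u$ satisfies almost everywhere
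\begin{equation}\label{eq:parabola}
\varsigma(f-vb)+\tfrac\kappa2b^2\le E,\qquad|f-vb|\le n^{-2/5}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(V,u)$ by $(-V,-u)$, we may assume $\varsigma=1$. Let $u(x,t)\le0$ be the infimum of the action
\[
\int_s^t\Big\{\frac{(\dot\gamma-v)^2}{2\kappa}+E-V(\gamma(t'),t')\Big\}dt'
\]
over all $s\le t$ and all paths with $\gamma(t)=x$. This function is causal.

\emph{Step 1: long paths have positive action.} Choose $L\in[n^{10}\ell_+,2n^{10}\ell_+)$ with $L/\tau_+$ a power of two. We claim that, with probability at least $1-e^{-n^2}$, every path over an interval $[jL,(j+1)L]$ has action at least $L/n$.

Fix such an interval and a straight path $\gamma_0$ over it of speed at most $3n$. Let
\[
Y=\sup_h\int\Big\{V(\gamma_0+h,t)-\frac{\dot h^2}{2\kappa}\Big\}dt,
\]
where $h$ vanishes at both ends. Only $h$ with $\int\dot h^2\le4\kappa ML$ matter, and for these $\gamma_0+h$ has mean speed at most $4n$. Take $\tau\in(n^{-3}\ell_-/2,n^{-3}\ell_-]$ with $\tau_-/\tau$ a power of two. By \eqref{eq:V}, replacing the integral of $V$ by its Riemann sum at the times $t_j\in\tau\mathbb Z$ changes it by at most $4L/n^2$.

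The law of $V$ is unchanged if each of its terms uses the coefficient of its own period in place of the preceding one. For this version of $V$, orthonormality and $\E\{g\mid g'\}=g'$ give
\[
\tau\{V(x,t_j)-V(y,t_j)\}=n^{-3/4}\,\E\big\{\xi([y,x]\times[t_j,t_j+\tau])\,\big|\,V\big\}.
\]
Take $y=\gamma_0(t_j)$. As functions of $x-y$, the white noise integrals are independent Brownian motions. Since $\E V=0$, Jensen's inequality, \eqref{eq:scaling} and \eqref{eq:opw} yield
\[
\E Y\le n^{-1}\kappa^{1/3}\tau\,\E\,\Xi_{L/\tau}+4L/n^2=(1+o(1))\,\delta\kappa^{1/3}L.
\]
Here we used $\log(L/\tau)=m\log2+O(\log n)$. The restrictions of $V$ to successive periods of length $\tau_+$ are independent, and each affects $Y$ by at most $2\tau_+$. By the bounded differences inequality, $\prob\{Y>\E Y+L/n\}\le e^{-n^8/2}$.

A path of action below $L/n$ meets the support of $V$, because $E>1/n$. It also has mean speed at most $2n$. Its chord is therefore within distance $1$ of one of $e^{O(n)}$ straight paths $\gamma_0$ with integer end positions. Take a union bound over these. The kinetic term of a path is at least that of its deviation from its chord, so the action is at least $EL-Y-L/\ell_-\ge L/n$. This proves the claim, and we work on its event from now on.

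Every path of duration at least $5nL$ now has positive action. Hence the infimum defining $u$ is attained, and $u\ge-5nML\ge-n^{12}\ell_+$. Translating paths shows that $u(\cdot,t)$ is Lipschitz.

\emph{Step 2: the slope of $u$.} The substitution $x\mapsto x-vt$ preserves \eqref{eq:V}, so we may assume $v=0$. Let $\gamma$ be optimal for $(x,t)$, with duration $d>0$. Let $p_j$ be its mean velocity over the last $2^{-j}d$ units of time. Since the action is nonpositive, $p_0^2\le2\kappa M$. Comparing that last part with its chord gives $\int(\dot\gamma-p_j)^2\le4\kappa M2^{-j}d$ there. Hence $|p_{j+1}-p_j|\le2\sqrt{\kappa M}$.

The first $j$ with $2^{-j}d\le\ell_-/n^2$ is at most $Km$. Tilting the corresponding part of $\gamma$ linearly gives
\[
u(x+y,t)-u(x,t)\le\big(|p_j|/\kappa+n^{-2}\big)|y|+O(y^2).
\]
If instead $d=0$, then $u(x,t)=0$ is a maximum of $u$. It follows that $|\partial_xu|\le P:=Km\sqrt{M/\kappa}$.

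\emph{Step 3: the time derivative.} Cut an optimal path for $(x,t+s)$ at time $t$, or use $u\le0$ if it starts later. This gives $u(x,t+s)\ge u(x,t)-(\kappa P^2/2+M)s$. Extending paths at a constant velocity $p$ gives
\[
u(x,t+s)\le u(x-ps,t)+\Big(\frac{p^2}{2\kappa}+E\Big)s-\int_0^sV(x-ps+ps',t+s')\,ds' .
\]
So $u$ is Lipschitz. Taking $p=\kappa\,\partial_xu$ and $s\to0$, we get almost everywhere
\[
-Km^2M\le V+\partial_tu\le E-\tfrac\kappa2(\partial_xu)^2,
\]
which implies \eqref{eq:parabola}.
\end{proof}

\subsection{Many Blocks}

The parabolas in \eqref{eq:parabola} are graphs over the $b$-axis. They cannot fit a convex body at its two points of extreme $b$, so we flatten the body near those points.

Fix a regular body $\cK$, a time $s_0<\sT(\cK)$ and $\eta\in(0,1/10)$. Let $\mathcal R$ be the origin-symmetric convex body whose radius of curvature at the normal $\nu(\omega)=(\cos\omega,\sin\omega)$ is $|\cos\omega|^{-1/2}$. For $0\le s\le s_0$ put $\cG_s=\cK_s+\eta\mathcal R$. With $c=|\cos\omega|$, its radius of curvature is
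\[
\rho=\rho_s(\omega)+\eta c^{-1/2}\asymp c^{-1/2}.
\]
Let $\cP_s$ be the inscribed polygon whose vertices have the normal angles $\frac\pi2+(j+\frac12)\pi/\lfloor n^{2/3}\rfloor$. Every vertex has $c\ge n^{-2/3}$. The arc between adjacent vertices has length $O(n^{-1/3})$ and turns by $O(n^{-2/3})$. So $\cP_s$ is within Hausdorff distance $K/n$ of $\cG_s$.

To a vertex with normal angle $\omega$ we assign
\begin{equation}\label{eq:param}
\varsigma=\operatorname{sign}\cos\omega,\qquad v=-\tan\omega,\qquad\kappa=\frac{(1+\eta)^2}{\rho c^3}\asymp c^{-5/2}.
\end{equation}
These satisfy the hypotheses of Lemma \ref{lem:block}, since $\kappa\le Kn^{5/3}$ and $E\le Kmn^{-4/9}$.

\begin{lemma}\label{lem:geom}
Let $p$ be a vertex of $\cP_s$ and suppose $s'=s-(1+3\eta)\delta\ge0$. If $(f,b)$ satisfies \eqref{eq:parabola} with the parameters \eqref{eq:param}, then $\cP_{s'}$ contains the disc of radius $1/n$ around $p+(f,b)$.
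\end{lemma}

\begin{proof}
Let $y=c\varsigma(f-vb)$ and $z$ be the normal and tangential components of $(f,b)$ at $p$, so that $b=y\sin\omega+z\cos\omega$. By \eqref{eq:parabola}, $|y|\le cn^{-2/5}$ and $|b|\le Kn^{-1/5}c^{5/4}$. Since $c\ge n^{-2/3}$, it follows that $z=o(c^{1/2})$ and $c\kappa|y|=o(1)$.

Multiply the first inequality of \eqref{eq:parabola} by $c$ and use $c^2z^2\le(1+\eta)b^2+Ky^2$. This gives $y+(1+\eta)z^2/(2\rho)\le cE+o(|y|)$, and hence
\[
y+(1+\eta/2)\frac{z^2}{2\rho}\le(1+o(1))cE\le(1+2\eta)\,\delta\rho_s(\omega)^{-1/3}=:d.
\]
On a boundary arc of length $o(c^{1/2})$ around $p$, the normal turns by $o(c)$, so the radius of curvature stays $(1+o(1))\rho$. The boundary point with tangential coordinate $z$ thus has normal coordinate $-(1+o(1))z^2/(2\rho)$.

If $p+(f,b)$ lies below this boundary point, it belongs to $\cG_s$. Indeed $y=o(1)$, and a disc of fixed radius touches $\partial\cG_s$ from inside at every point, because $\rho\ge1/K$. Otherwise $p+(f,b)$ is within distance $d$ of $\cG_s$, and its nearest point in $\cG_s$ has normal angle $\omega'=\omega+o(1)$. In that case, for every angle $\phi$,
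\[
(p+(f,b))\cdot\nu(\phi)\le H_{\cG_s}(\phi)+d-|\phi-\omega'|^2/K,
\]
where $|\phi-\omega'|$ is distance on the circle. On the other hand,
\[
H_{\cG_{s'}}(\phi)-H_{\cG_s}(\phi)=(1+3\eta+o(1))\,\delta\rho_s(\phi)^{-1/3}.
\]
Treat $|\phi-\omega'|\le n^{-1/4}$ and its complement separately. In all cases $(p+(f,b))\cdot\nu(\phi)\le H_{\cG_{s'}}(\phi)-\delta/K$. Since $n\delta\to\infty$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:stack}
Fix $a>0$ and an open convex set $\cO$ containing a regular body $\cK$ with $\sT(\cK)>\alpha a$. Let $V^1,\dots,V^r$ be blocks of $m$ scales each, ordered from coarse to fine and separated by at least $\log^2n$ scales, with $rm\log2\le an$. There is a causal field $J$ which, with probability $1-o(1)$, takes values in $\cO$ and satisfies $\dv J=\partial_x\sum_iV^i$.
\end{theorem}

\begin{proof}
Choose $\eta$ so small that $\cG_0\subset\cO$ and $s_0:=(1+3\eta)\alpha a<\sT(\cK)$. Put $s_i=s_0-i(1+3\eta)\delta\ge0$. We build fields $J_i$ with values in $\cP_{s_i}$, starting from a constant $J_0$.

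Let $p_j$ be the vertices of $\cP_{s_{i-1}}$. Write each $z$ in this polygon as a convex combination $\sum_j\lambda_j(z)p_j$ with $\sum_j\operatorname{Lip}(\lambda_j)\le n^2$. To obtain such weights, triangulate from the limit point of the flow and give that point fixed weights. The triangles have bases at least $n^{-2/3}/K$ and heights at least $1/K$.

Let $u_j$ be given by Lemma \ref{lem:block} for $V^i$ and the parameters of $p_j$. With probability $1-o(1)$ its conclusions hold for all $i,j$. Let $\varphi_i$ be a fixed smooth probability density on $[0,1]^2$, dilated by $R_i=n^{20}\ell_+(V^i)$. Put $\bar J=J_{i-1}*\varphi_i$. This field is causal, takes values in $\cP_{s_{i-1}}$, and has gradient at most $K/R_i$. Define
\begin{align*}
J_i&=\bar J+(V^i,0)+\nabla^\perp\sum_j\lambda_j(\bar J)u_j\\
&=\sum_j\lambda_j(\bar J)\big\{p_j+(V^i,0)+\nabla^\perp u_j\big\}+\sum_ju_j\nabla^\perp\big(\lambda_j(\bar J)\big).
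\end{align*}
The last sum has size at most $Kn^{14}\ell_+/R_i\le1/n$. By Lemma \ref{lem:geom} and convexity, $J_i$ takes values in $\cP_{s_i}$.

We end with $\dv J_r=\partial_x\sum_iV^i*\Phi_i$, where $\Phi_i=\varphi_{i+1}*\dots*\varphi_r$. By the separation of the blocks, $\Phi_i$ is supported in $[0,n^{-2}\ell_-(V^i)]^2$. For $(y,s)$ in this square, consider the causal field
\[
\Big(V^i(x,t)-V^i(x-y,t),\ \int_{t-s}^t\partial_xV^i(x-y,t')\,dt'\Big).
\]
Its size is at most $2n^{-2}$ and its divergence is $\partial_xV^i(x,t)-\partial_xV^i(x-y,t-s)$. Add its $\Phi_i$-average to $J_r$, for each $i$. This restores the required divergence and moves the values by $O(1/n)$, so they remain in $\cO$.
\end{proof}

\section{The 1-D Grid: Overview of Results}\label{sec:overview}

\begin{theorem}\label{thm:main}
Consider the model of Section \ref{sec:model}, with $C,S\ge\sigma$ and $\Lambda=CS/\sigma^2\to\infty$. Suppose that $\Lambda^{-2/3}\log_+(\sigma/\mu)\to\theta\in[0,\infty]$, where $\theta=\infty$ if $\mu=0$. Let $\theta_*$ be given by \eqref{eq:theta}.
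\begin{enumerate}
\item[(a)] If $\theta>\theta_*$, then $\ec$ and $\ef$ are both $\sigma\exp\{-(\theta_*+o(1))\Lambda^{2/3}\}$.
\item[(b)] If $\theta<\theta_*$, then $\ec\le\sigma\exp\{-(4[1-(\theta/\theta_*)^{3/4}]^2-o(1))\Lambda\}$.
\item[(c)] If $\mu=o(\min(C,S))$, then $\ef\ge\sigma\exp\{-(4+o(1))\Lambda\}$. If in addition $\theta=0$, then $\ec$ and $\ef$ are both $\sigma\exp\{-(4+o(1))\Lambda\}$.
\end{enumerate}
The upper bounds are attained by schemes that never overload a line.
\end{theorem}

\begin{table}[ht]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
\hline
Regime&LQ guarantee \cite{KMTZ}&Optimum, causal&Optimum, foresight\\\hline
$\theta>\theta_*$&$\sqrt{\pi\Lambda/2}$&$\theta_*\Lambda^{2/3}$&$\theta_*\Lambda^{2/3}$\\
$0<\theta<\theta_*$&$\sqrt{\pi\Lambda/2}$&$\Theta(\Lambda)$&$\Theta(\Lambda)$\\
$\sigma e^{-o(\sqrt\Lambda)}\le\mu=o(\min(C,S))$&$\pi\Lambda/(2\log(C/\mu))$&$4\Lambda$&$4\Lambda$\\\hline
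\end{tabular}
\caption{Leading term of $\log(\sigma/\text{cost})$. The LQ entries are subject to the side conditions of \cite[Theorem 5]{KMTZ}.}\label{tab}
\end{table}

Table \ref{tab} compares these exponents with the LQ guarantees. Part (a) gives a sizing rule. At $\mu=0$, a target cost $\varepsilon\to0$ requires
\[
CS=(1+o(1))\,\sigma^2\big(\theta_*^{-1}\log(\sigma/\varepsilon)\big)^{3/2},
\]
and a perfect forecast saves only a vanishing fraction of this product. Part (b) shows that the same amount of energy is far more useful when supplied steadily. A surplus of $\sigma e^{-\theta\Lambda^{2/3}}$ per node, for any $\theta<\theta_*$, leaves a cost that is exponentially small in $\Lambda$.

The theorem does not determine the constant multiplying $\Lambda$ when $0<\theta<\theta_*$, or the behavior at $\theta=\theta_*$. We know no closed form for $\theta_*$. The upper bounds are proved in Section \ref{sec:perf} and the lower bounds in Section \ref{sec:lower}.

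\section{Performance of the Multiscale Scheme}\label{sec:perf}

Fix $\lambda\in(0,1)$ and $0<\vartheta<\lambda^{4/3}\theta_*$, and keep the notation of Section \ref{sec:design}. A fraction $\lambda$ of both capacities serves typical inputs. The rest is held in reserve.

\subsection{Typical inputs}

\begin{lemma}\label{lem:box}
There is a compact set $\cA$ of inputs $y$ on the box, of standard Gaussian measure at least $1/2$, and a causal map $y\mapsto(F,B)$ on $\cA$, such that
\[
|F|\le\lambda C,\qquad0\le B\le\lambda S,\qquad|\Dv(F,B)-y|\le n^3/X.
\]
Here the initial charge and the flows at the two ends need not vanish.
\end{lemma}

\begin{proof}
View $y$ as a function that is constant on cells and zero outside the box. Expand it in $x$ into its mean $\bar y(t)$ and its Haar components $y_I(t)\psi_I(x)$. For any \emph{release rate} $r_I(t)$, the field
\[
n^{-3/4}\Big(r_I(t)\int_{-\infty}^x\psi_I,\ \ \psi_I(x)\int_0^t(y_I-r_I)\Big)
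\]
has divergence $n^{-3/4}y_I\psi_I$. Over a period of length $\tau$, the integral of $y_I$ is $\sqrt\tau g$. Let $\sqrt\tau G$ be the largest absolute partial integral in the period. Then $G$ has Gaussian tails. With probability $1-o(1)$, all the $e^{O(n)}$ variables of this kind used below are at most $K\sqrt n$.

\emph{Scales $k>k_0$.} Release $\sqrt{\tau_k}g'$ evenly over the next period, and $\sqrt{\tau_k}(g-g')$ evenly over the next $\lceil A\rceil$ periods. The resulting field is $(V_k,0)$ plus a remainder of size at most
\[
Kn^{-3/4}A^{-1/2}\Big[G_{\rm current}+|g_{\rm previous}|+\sum_{\lceil A\rceil\text{ previous periods}}|g-g'|\Big].
\]
Since $\E e^{|g-g'|}\le1+1/n$, the bracket has a bounded exponential moment. At a given cell, the brackets of the $O(n)$ scales are independent. By Markov's inequality and a union bound over cells, their sum is at most $Kn$ throughout the box, with probability $1-o(1)$. So the remainders add up to $O(n^{-0.05})$.

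Group these scales alternately into long blocks of $\lceil\log^3n\rceil$ scales and short blocks of $\lceil\log^2n\rceil$ scales, padding the last block with zeros. By \eqref{eq:square}, some $\lambda'<\lambda$ has $\sT(\lambda'\square)>\alpha$. Apply Theorem \ref{thm:stack} to the long blocks, with $\cO$ the interior of $\lambda'\square$ and $a$ slightly above $1$. The short blocks contain $o(n)$ scales in all, so the theorem applies to them with $\cO$ an arbitrarily small disc around $0$. Use the sum of these two fields in place of $\sum_k(V_k,0)$.

\emph{Scales $k\le k_0$.} Use periods of length $\tau=2^j/w$, where $j\ge0$ is least such that $\tau\ge2^kw$. If $j=0$, take $r_I=y_I$. Otherwise $\tau<2^{k+1}w$, and we release evenly over the next period. These scales contribute $O(k_0n^{-1/4})$ in total.

The sum of all the fields lies in $\lambda''\square$ throughout the box, for a fixed $\lambda''<\lambda$. Its fluxes define $F$ and $B-\lambda S/2$. They are causal, since the flux through a horizontal side can be computed from below.

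\emph{The mean.} Use periods of $X'=X/2^{\lceil3\log_2n\rceil}$ slots. Each node stores $\bar y$ as it arrives and discharges it evenly in the next period. This takes storage at most $K\sqrt{nX'/X}=o(S)$. The discharge is the only error in $\Dv(F,B)=y$, and it is at most $K\sqrt{n/(XX')}\le n^3/X$.

Finally, let $\cA$ be a compact subset, of measure at least $1/2$, of the event on which all these bounds hold.
\end{proof}

\subsection{All inputs}

\begin{theorem}\label{thm:upper}
Fix $\lambda\in(0,1)$ and $0<\theta_1<\lambda^{4/3}\theta_*$. If $\mu\ge\mu_0:=\exp\{-\theta_1\Lambda^{2/3}\}$, then
\[
\ec\le\exp\{-(4(1-\lambda)^2-o(1))\Lambda\}.
\]
\end{theorem}

\begin{proof}
Take $\vartheta\in(\theta_1,\lambda^{4/3}\theta_*)$ and a small $\eta>0$, and put $\mu_1=\mu_0/3$. Then $\mu_1X$ exceeds every power of $\Lambda$. Extend $\zeta=Z-\mu$ to $\mathbb Z^2$ by independent simulated Gaussians.

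\emph{Step 1: making the input typical.} For each lattice translate $Q$ of the box, Lemma \ref{lem:online} gives a causal perturbation $h^Q$ of $\zeta|_Q$ with
\[
\zeta|_Q+h^Q\in\cA,\qquad\E\exp\{(1-\eta)\|h^Q\|_2^2/2\}\le2^{1/\eta}.
\]
Let $(F^Q,B^Q)$ be the response of Lemma \ref{lem:box} to this perturbed input.

Choose a Lipschitz function $\chi_0$ with values in $[0,1]$ and compact support in $(0,1)$, such that $\chi(i,t)=\chi_0(i/X)\chi_0(t/X^2)$ has sum at least $(1-\eta)X^3$. Let $\chi_Q$ be the translates of $\chi/\sum\chi$. They form a partition of unity. Put
\[
(F^1,B^1)=\sum_Q\chi_Q\cdot(F^Q,B^Q),\qquad h=\sum_Q\chi_Qh^Q.
\]
Then $|F^1|\le\lambda C$ and $0\le B^1\le\lambda S$. By the discrete product rule,
\begin{equation}\label{eq:main-part}
|\Dv(F^1,B^1)-\zeta-h|\le\frac{n^3+K(C+S)}X\le\mu_1 .
\end{equation}

The translates of the box split into $X^3$ tilings of $\mathbb Z^2$, and within one tiling the $h^Q$ are independent. By convexity, $(1-\eta)h^2$ is at most the average over tilings of $(h^Q)^2$, where $Q$ is the box of the tiling containing the point. A window of $2X+1$ nodes and $kX^2$ slots meets at most $3(k+1)$ boxes of a tiling. Jensen's inequality therefore gives
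\begin{equation}\label{eq:mgf}
\E\exp\Big\{\frac{(1-\eta)^2}2\sum_{\rm window}h^2\Big\}\le2^{3(k+1)/\eta}.
\end{equation}

\emph{Step 2: paying for $h$ from the reserve.} Let $C'=(1-\lambda)C$ and $S'=(1-\lambda)S$. We split $|h|$ by the arithmetic--geometric mean inequality, as in the Knothe--Gromov proof of the isoperimetric inequality:
\[
\beta_i(t)=\frac1{8C'}\sum_{|j-i|\le X}h_j(t)^2,\qquad z_i(t)=\frac{h_i(t)^2}{4\beta_i(t)},\qquad|h|\le\beta+z,
\]
with $0/0=0$. The lines will supply $z$ and the batteries will supply $\beta$.

The sum of $z$ over any $X$ consecutive nodes is at most $2C'$. Since $\mu_1X\ge2C'$, the sum of $z-\mu_1$ over any interval is at most $2C'$ as well. Hence
\[
G_i=\Big(\sup_{j\le i}\sum_{l=j}^i(z_l-\mu_1)\Big)_+\in[0,2C'],\qquad G_i\ge G_{i-1}+z_i-\mu_1.
\]
Set $F^2=C'-G$. Set $B^2=S'-D$, where $D_i(0)=0$ and
\[
D_i(t+1)=\min\{S',(D_i(t)+\beta_i(t)-\mu_1)_+\}.
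\]
The scheme $(F^1+F^2,B^1+B^2)$ is causal and respects both capacities. By \eqref{eq:main-part}, it has $W_i(t)\ge\mu_1-\beta_i(t)+D_i(t+1)-D_i(t)$. Therefore
\[
(W_i(t))_-\le\big(D_i(t)+\beta_i(t)-\mu_1-S'\big)_+\le\Big(\max_{0\le s\le t}\sum_{t'=s}^t(\beta_i(t')-\mu_1)-S'\Big)_+ .
\]
Put $a=4C'(1-\eta)^2$ and use $x_+\le e^{ax}/a$. Group the values of $s$ according to $k=\lceil(t-s+1)/X^2\rceil$. By \eqref{eq:mgf},
\[
\E(W_i(t))_-\le\frac{e^{-aS'}}a\sum_{k\ge1}2^{3(k+1)/\eta}e^{-a\mu_1(k-1)X^2}\le Ke^{-4(1-\eta)^2(1-\lambda)^2\Lambda}.
\]
Resetting $F_0$, $F_N$ and $B(0)$ to zero adds at most $2C/N+S/T$ to the cost. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

Theorem \ref{thm:main}(b) follows by letting $\theta_1\downarrow\theta$ and $\lambda\downarrow(\theta/\theta_*)^{3/4}$. For the upper bound in (a), take any $\theta_1<\theta_*$ and $\lambda$ close to $1$. Buy $\mu_0$ at every node in every slot, and then apply Theorem \ref{thm:upper}. The total cost is at most $\mu_0+e^{-\Lambda/K}$.

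\section{Performance limits}\label{sec:lower}

The bounds in this section hold for all schemes, causal or not.

\subsection{With overprovisioning}

We prove the lower bound in Theorem \ref{thm:main}(c) by optimizing the rectangular cutset of \cite{KMTZ}. Fix an integer $k$. Consider $l=\lceil2kC/\min(C,S)\rceil$ consecutive nodes during $t=\lceil kS/\min(C,S)\rceil$ consecutive slots. The batteries can supply at most $Sl$, and the two boundary lines can supply at most $2Ct$ without overload. Any further deficit is charged to $\varepsilon$. Tile the network by such rectangles, noting that each overload is counted at most twice. With $g$ a standard Gaussian, we get
\[
2\ef\ge\frac{\E(g-z)_+}{\sqrt{lt}},\qquad z=\frac{Sl+2Ct+\mu lt}{\sqrt{lt}}.
\]
If $\mu=o(\min(C,S))$, then $z^2/2\le(4+O(1/k)+o(1))\Lambda$. Also $lt=O(k^2\Lambda)$. Letting $\Lambda\to\infty$ and then $k\to\infty$ proves the bound.

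\subsection{Without overprovisioning}

The next theorem gives the lower bound in Theorem \ref{thm:main}(a), on letting $\vartheta\downarrow\theta_*$.

\begin{theorem}\label{thm:lower}
Fix $\vartheta>\theta_*$ and let $n=\vartheta\Lambda^{2/3}$. For large $\Lambda$ we have $\ef+\mu\ge e^{-n}$.
\end{theorem}

We average the field of a scheme over growing scales. The averages are confined to bodies that shrink by the affine flow, until no room is left.

Fix a scheme of cost $\varepsilon$, with $N,T$ large in terms of $n$, and put $\bar\varepsilon=\varepsilon+\mu$. Let $\langle\cdot\rangle$ denote the expected integral over the space-time rectangle, divided by $NT$. For fields smoothed at scale $r$, we omit a boundary layer of width $10r$ from the integral. Since $\sum W\le\sum Z$, we have $\langle|\mu-W|\rangle\le2\bar\varepsilon$.

For a function $H$ on the unit circle, put
\[
e_H(z)=\max_{|\nu|=1}(\nu\cdot z-H(\nu))_+ .
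\]
This function is convex. If $H$ is the support function of a convex set, then $e_H$ is the distance to that set. Let $\varphi_r$ be the dilates of a smooth radial probability density on the unit disc. Call a smooth random field $J$ an \emph{$r$-field} if
\[
\dv J=n^{-3/4}(\xi+\mu-W)*\Phi
\]
for a deterministic smooth probability density $\Phi$ supported in the disc of radius $2r$. Fix a power of two $q$ with $\log^2n\le\log q\le2\log^2n$. In this section $\delta=\alpha(\log q)/n$.

\begin{lemma}\label{lem:step}
Fix $\eta>0$ and $K_0$. Let $H$ be the support function of a compact convex set inside the disc of radius $K_0$. Let $\rho$ be a $K_0$-Lipschitz function on the circle with values in $[1/K_0,K_0]$. Suppose that for each unit vector $\nu$ there is $c_\nu$ with
\begin{equation}\label{eq:taylor}
H(\nu+p\nu^\perp)\le H(\nu)+c_\nu p+\tfrac12\rho(\nu)p^2+K_0|p|^{5/2}\qquad(p\in\R).
\end{equation}
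Put $H'=H-(1-\eta)\delta\rho^{-1/3}$ and $r'=n^{11}qr$. If $J$ is an $r$-field, then $J'=J*\varphi_r*\varphi_{r'}$ is an $r'$-field, and
\[
\langle e_{H'}(J')\rangle\le\frac{r'}r\langle e_H(J)\rangle+r'\bar\varepsilon+e^{-n^2}.
\]
\end{lemma}

\begin{proof}
The first assertion holds because $3r+r'\le2r'$. Put $\tilde J=J*\varphi_r$ and $\tilde\xi=\xi*\Phi*\varphi_r$. Fix $\nu$, write $\rho=\rho(\nu)$, and set
\[
\tau=nr,\qquad L=n^8q\tau,\qquad\ell=n^{-1/2}\rho^{-2/3}\tau.
\]
Take a segment of length $L$ orthogonal to $\nu$, with coordinate $s$ along $\nu^\perp$ and $y$ along $\nu$. Consider graphs $y=h(s)$ over it that vanish at the ends, are linear between multiples of $\tau$, and satisfy $|h|\le q\sqrt n\,\ell$. Let $Y$ be the supremum over these graphs of
\[
n^{-3/4}\int_0^L\!\!\int_0^{h(s)}\tilde\xi\,dy\,ds-\int_0^L\big(\tfrac12\rho\dot h^2+K_0|\dot h|^{5/2}\big)ds .
\]

\emph{Step 1: $\E Y\ge(1-o(1))\delta\rho^{-1/3}L$.} It suffices to construct a graph on each of the $n^8$ pieces of length $q\tau$. Measure $s$ in units of $\tau$ and $y$ in units of $\ell$. As in \eqref{eq:scaling}, the objective is then measured in units of $n^{-1}\rho^{-1/3}\tau$. For $0\le j\le q$, let $\Gamma_j(y)$ be the integral of the rescaled white noise over $[j-\frac12,j+\frac12]\times[0,y]$.

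Let $h$ interpolate the maximizer $h^*$ of $\Xi_q$, except that $h=0$ if $\max|h^*|>q\sqrt n$. Since $\max|h^*|^2\le q\sum(h^*_j-h^*_{j-1})^2$, the exception has probability $o(1)$ by \eqref{eq:opw}. Thus, with $\Delta_j=h_j-h_{j-1}$,
\[
\E\Big\{\sum\Gamma_j(h_j)-\tfrac12\sum\Delta_j^2\Big\}=(\alpha-o(1))q\log q.
\]
The term with exponent $5/2$ has mean at most $Kn^{-1/4}q(\log q)^{5/4}$, which is negligible.

It remains to compare the noise term with $\sum\Gamma_j(h_j)$. The smoothing averages over shifts $(s_0,y_0)$ with $|s_0|\le\frac12$ and $|y_0|\le1$. Conditioning on the $\Gamma_j$ replaces a test function by its average across each column. So the conditional mean of the noise term is an average over these shifts of
\[
\sum_{j=0}^q\int_{j-1/2}^{j+1/2}\big\{\Gamma_j(h(s-s_0)+y_0)-\Gamma_j(y_0)\big\}ds,
\]
where $h=0$ outside the piece. The terms $\Gamma_j(y_0)$ have mean zero. Let $\Omega$ be the supremum of $|\Gamma_j(y)-\Gamma_j(y')|/\sqrt{1+|y-y'|}$ over $j$ and over $|y|,|y'|\le q\sqrt n+1$. A union bound over pairs of unit intervals gives $\E\Omega^2\le K\log q$. By Cauchy--Schwarz and \eqref{eq:opw}, replacing the first argument by $h_j$ changes the mean by at most
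\[
K\,\E\Big\{\Omega\sum_j\sqrt{1+|\Delta_j|}\Big\}\le Kq(\log q)^{3/4}.
\]
This completes Step 1.

As a function of $\xi$, the supremum $Y$ is Lipschitz with constant $Kn^{-3/4}\sqrt{Lq\tau}$. Gaussian concentration therefore gives $\E(\E Y-L/n-Y)_+\le Le^{-n^3}$.

\emph{Step 2: the flux through the segment.} By \eqref{eq:taylor} and $\int\dot h=0$, the flux $\int\tilde J\cdot(\nu-\dot h\nu^\perp)ds$ through a graph is at most
\[
LH(\nu)+\int_0^L\big(\tfrac12\rho\dot h^2+K_0|\dot h|^{5/2}\big)ds+\int_{\rm graph}e_H(\tilde J).
\]
Let $\Sigma$ be the strip containing all the graphs, enlarged by $3r$. Its area is at most $KLnqr$. We have $e_H(\tilde J)\le e_H(J)*\varphi_r$, and a graph has length at most $4r$ inside any disc of radius $r$. So the last integral is at most $(K/r)\int_\Sigma e_H(J)$. Apply the divergence theorem between the segment and the graph, and optimize over $h$:
\[
\frac1L\int_{\rm segment}\nu\cdot\tilde J\le H(\nu)-\frac YL+\frac K{rL}\int_\Sigma e_H(J)+\frac1L\int_\Sigma|\mu-W|.
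\]
Let $U_\nu$ be the left side, as a function of the position of the segment. Since $n\delta\to\infty$, Step 1 gives
\[
\big\langle(U_\nu-H'(\nu)+1/n)_+\big\rangle\le Knq\big(\langle e_H(J)\rangle+r\bar\varepsilon\big)+e^{-n^3}.
\]

\emph{Step 3: all directions.} Convolve with $\varphi_{r'}$. As $r'=n^2L$, averaging $\varphi_{r'}$ along the segment changes it by at most $K/n^2$ in $L^1$. Also $|\tilde J|\le K_0+e_H(\tilde J)$. Hence a bound of the same form holds for $\langle(\nu\cdot J'-H'(\nu)+1/(2n))_+\rangle$. Sum it over an $n^{-2}$-net of $O(n^2)$ directions. This controls all directions, because $H'$ is $K$-Lipschitz and $|J'|\le K_0+e_H(J')$. We obtain
\[
\langle e_{H'}(J')\rangle\le Kn^3q\big(\langle e_H(J)\rangle+r\bar\varepsilon\big)+Kn^2e^{-n^3},
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:square}, there is a regular body $\cK$ that contains $\square$ in its interior and has $\sT(\cK)<\alpha$. Choose $\varrho,\eta>0$ with $\sT(\cK)+\varrho^{4/3}<(1-3\eta)\alpha$.

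We first build a starting field. In each cell, interpolate $n^{-3/4}wF$ linearly in $x$, and $n^{-3/4}(B-S/2)/w$ linearly in $t$. The resulting field $\hat J$ has mean distance at most $n\varepsilon$ from $\square$. Its divergence is $n^{-3/4}(\Pi\xi+\mu-W)$, where $\Pi$ averages over cells. By the Poincar\'e inequality, there is a cellwise linear operator $\mathcal L$ of $L^2$ norm at most $Kn$ with $\mathcal L\nabla u=u-\Pi u$. Then $R=-\mathcal L^*\xi$ has $\dv R=\xi-\Pi\xi$. For $r_0=n^5$, the components of $R*\varphi_{r_0}$ are centered Gaussians of standard deviation $O(n^{-4})$. Hence $J_0=(\hat J+n^{-3/4}R)*\varphi_{r_0}$ is an $r_0$-field, with
\[
d_0:=\langle e_{H_\cK}(J_0)\rangle\le n\bar\varepsilon+e^{-n^2}.
\]

Now iterate Lemma \ref{lem:step}, noting that $e_H$ decreases when $H$ is enlarged. Fix $s_1<\sT(\cK)$ such that $\cK_{s_1}$ lies in a disc of radius $\varrho$. For $s\le s_1$, condition \eqref{eq:taylor} holds uniformly for $(H_s,\rho_s)$, and
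\[
H_s-(1-\eta)\delta\rho_s^{-1/3}\le H_{s+(1-2\eta)\delta}.
\]
So each step advances the flow by $(1-2\eta)\delta$. Once $s_1$ is passed, replace the body by the disc. Discs of radius in $[0,\varrho]$ satisfy \eqref{eq:taylor} with $\rho\equiv\varrho$, so each further step lowers the radius by $(1-\eta)\delta\varrho^{-1/3}$. Stop at radius zero and make one more step. The radius is then below $-2/n$, so the final $H$ has $e_H\ge2/n$ everywhere.

The number of steps is
\[
I\le\frac{\sT(\cK)+\varrho^{4/3}}{(1-2\eta)\delta}+3\le\frac{(1-\eta)n}{\log q}+3.
\]
The final scale is therefore $r_I=r_0(n^{11}q)^I\le e^{(1-\eta+o(1))n}$. Let $d_i$ be the value of $\langle e_H(J)\rangle$ after $i$ steps. For large $N,T$ we have $d_I\ge1/n$. Lemma \ref{lem:step} gives $d_{i+1}/r_{i+1}\le d_i/r_i+\bar\varepsilon+e^{-n^2}$. Hence
\[
\frac1{nr_I}\le(I+1)\big(\bar\varepsilon+e^{-n^2}\big),
\]
and so $\bar\varepsilon\ge e^{-n}$.
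\end{proof}

\appendix
\section{A probabilistic lemma}

The proof below is Maurey's tensorization argument \cite{Mau}, read as an online algorithm.

\begin{lemma}\label{lem:online}
Let $\zeta=(\zeta_1,\dots,\zeta_k)$ consist of independent standard Gaussian vectors. Let $\cA$ be compact with $\prob\{\zeta\in\cA\}\ge1/2$, and let $\eta\in(0,1)$. There are $Y_t=Y_t(\zeta_1,\dots,\zeta_t)$ such that $Y\in\cA$ and $\E\exp\{(1-\eta)\|Y-\zeta\|_2^2/2\}\le2^{1/\eta}$.
\end{lemma}

\begin{proof}
Put
\[
f_t(y_1,\dots,y_t)=-\eta^{-1}\log\prob\{(y_1,\dots,y_t,\zeta_{t+1},\dots,\zeta_k)\in\cA\}.
\]
This function is lower semicontinuous and is infinite outside a compact set. Given $Y_1,\dots,Y_{t-1}$ with $f_{t-1}$ finite, write $f(y)=f_t(Y_1,\dots,Y_{t-1},y)$ and $\hat f(z)=\min_y\{f(y)+|y-z|^2/2\}$. Let $Y_t$ be a measurably chosen minimizer at $z=\zeta_t$. For all $y$ and $z$,
\[
\big(e^{(1-\eta)\hat f(z)-|z|^2/2}\big)^\eta\big(e^{-\eta f(y)-|y|^2/2}\big)^{1-\eta}\le e^{-|\eta z+(1-\eta)y|^2/2}.
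\]
By the Pr\'ekopa--Leindler inequality, with expectations over $\zeta_t$ only,
\[
\E e^{(1-\eta)\hat f(\zeta_t)}\le\big(\E e^{-\eta f(\zeta_t)}\big)^{-(1-\eta)/\eta}=e^{(1-\eta)f_{t-1}}.
\]
So $\exp\{(1-\eta)(f_t+\sum_{s\le t}|Y_s-\zeta_s|^2/2)\}$ is a supermartingale, with initial value at most $2^{1/\eta}$. At the end $f_k$ is finite, which means that $f_k=0$ and $Y\in\cA$.
\end{proof}

\end{document}
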